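# Local Backbones on Subgraph-Closed Classes: A Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A variable is a $k$-backbone of a CNF formula if at most $k$ of the clauses already force its value. Recognizing $k$-backbones is W[1]-complete, but it is tractable for Krom formulas, for bounded variable occurrence, and for nowhere dense incidence graphs. We determine how far these results extend to classes of formulas that are closed under taking subgraphs of the incidence graph. There are two obstructions: a large clique of binary clauses with one long clause, and such a clique with many ternary clauses through a common variable. The problem is W[1]-hard if the class contains shallow subdivisions of either obstruction, and fixed-parameter tractable otherwise. Both statements are non-uniform unless the bounds describing the class are computable. The same dichotomy holds for finding small unsatisfiable subsets. For iterative $k$-backbones of satisfiable formulas, the second obstruction still causes hardness, but the first need not.

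## 1 Introduction

A *backbone* of a propositional formula is a variable on which all satisfying assignments agree. De Haan, Kanj and Szeider [10] proposed to grade backbones by the number of clauses needed to explain them. They call $x$ a *$k$-backbone* of a CNF formula $\varphi$ if some set of at most $k$ clauses of $\varphi$ entails $x$ or entails $\neg x$. The *iterative $k$-backbones* are the variables that receive a value when $k$-backbones are instantiated repeatedly.

**Restricting the Formula.** For a class $\mathcal C$ of formulas, they study the following problem.

> Local-Backbone$[\mathcal C]$
>
> *Instance:* $\varphi\in\mathcal C$, a variable $x$, and a positive integer $k$.
>
> *Parameter:* $k$.
>
> *Question:* Do at most $k$ clauses of $\varphi$ force the value of $x$?

Iterative-Local-Backbone$[\mathcal C]$ asks instead whether $x$ is an iterative $k$-backbone. Small-Unsatisfiable-Subset$[\mathcal C]$ asks for an unsatisfiable set of at most $k$ clauses.

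Local-Backbone is W[1]-complete, and two tractable classes are identified in [10]: Krom formulas, whose clauses have at most two literals, and the class $\mathrm{VO}_d$ of formulas with at most $d$ occurrences of each variable. Both restrictions concern only the incidence graph, and both pass to its subgraphs. The reasons for their tractability are unrelated, however, and the incidence graphs of Krom formulas contain large cliques with each edge subdivided once. We ask which other restrictions of this kind are tractable.

**Results.** We answer this question for all subgraph-closed classes. For $b\ge3$ and $n\ge 2b$, take variables $x_1,\dots,x_n$ and one binary clause on every pair of them.

- Adding the clause $\{x_1,\dots,x_b\}$ gives the incidence graph $\mathsf{Star}_{n,b}$.
- Adding instead a variable $z$ and the clauses $\{z,x_{2i-1},x_{2i}\}$, for $1\le i\le b$, gives $\mathsf{Mill}_{n,b}$.

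An *$r$-subdivision* replaces each edge by a path of at most $r$ edges. A class *contains stars* if for every $b$ there is an $r$ such that, for every $n$, the incidence graph of some formula in the class contains an $r$-subdivision of $\mathsf{Star}_{n,b}$. It *contains windmills* if the same holds for $\mathsf{Mill}_{n,b}$. It is *tame* if it contains neither.

**Theorem 1.** *Let $\mathcal C$ be subgraph-closed. If $\mathcal C$ is tame, then Local-Backbone$[\mathcal C]$ and Small-Unsatisfiable-Subset$[\mathcal C]$ are fixed-parameter tractable. Otherwise both are W[1]-hard. For arbitrary $\mathcal C$, the algorithms and reductions are non-uniform.*

Theorems 2 and 3 prove the two halves and give computability conditions under which they are uniform. Table 1 includes two concrete cases. They show that the tractability of Krom formulas is lost on adding a single long clause, or a single variable that may occur anywhere.

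| $\mathcal C$ | Local-Backbone | Iterative-Local-Backbone |
|---|---|---|
| tame | FPT (Thm 3) | FPT (Cor 2) |
| contains windmills | W[1]-hard (Thm 2) | W[1]-hard (Cor 2) |
| contains stars, no windmills | W[1]-hard (Thm 2) | not classified |
| Krom plus one variable | W[1]-hard (Cor 1) | W[1]-hard (Cor 2) |
| Krom plus one clause | W[1]-hard (Cor 1) | FPT (Prop 1) |

*Table 1: Results for subgraph-closed classes. The last column concerns satisfiable formulas. The first three rows are non-uniform in general.*

The main work lies in showing that there is no third obstruction. We prove that every highly connected part of a minimally unsatisfiable formula is well connected to non-binary clauses. In a tame class, such a part therefore cannot be well connected to a large subdivided clique of the input. This lets us prune the input to a nowhere dense graph.

**Related Work.** Fellows, Szeider and Wrightson [7] proved that Small-Unsatisfiable-Subset is W[1]-complete, and that it is fixed-parameter tractable for locally bounded treewidth. Their algorithm uses first-order model checking, so it extends to nowhere dense classes by the theorem of Grohe, Kreutzer and Siebertz [8]. For first-order model checking, nowhere density is the limit of tractability on subgraph-closed classes [4, 8]. For our problems it is not, because of the algorithm of Buresh-Oppenheim and Mitchell [2] for Krom formulas. Further restrictions, and constraint satisfaction instances, are treated in [11]. We know of no earlier classification of all subgraph-closed classes.

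Our reductions use the grid tiling pattern of Marx [13], and the one for stars encodes Directed Steiner Network, whose W[1]-hardness is due to Guo, Niedermeier and Suchý [9]. The structural argument uses a theorem of Feldmann and Marx [5]. The algorithm borrows its splitting step from Robertson and Seymour [16]. Keeping only a few partial solutions behind a small separator is an idea familiar from recursive understanding [12].

## 2 Preliminaries

### 2.1 Formulas and Their Graphs

A clause is a set of literals without a complementary pair, and a formula is a set of clauses. We write $\|\varphi\|$ for the length of $\varphi$, and $\varphi|_l$ for the result of making the literal $l$ true. At most $k$ clauses of $\varphi$ entail $l$ exactly when $\varphi|_{\bar l}$ has an unsatisfiable subset of at most $k$ clauses. By Tarsi's Lemma [1], a minimally unsatisfiable formula has fewer variables than clauses.

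The *incidence graph* $I(\varphi)$ joins each clause to its variables and ignores signs. Subgraphs and subdivisions of incidence graphs must keep variables and clauses on their own sides. A class $\mathcal C$ is *subgraph-closed* if $\psi\in\mathcal C$ whenever $I(\psi)$ is isomorphic to a subgraph of $I(\varphi)$ for some $\varphi\in\mathcal C$. The *primal graph* $P(\varphi)$ joins two variables if they share a clause. Disjoint paths are vertex-disjoint, and a path may consist of one vertex.

The two obstructions grow with $n$ and $b$. Hence $\mathcal C$ is tame if and only if there are $b\ge 3$ and a function $\nu\ge 2b$ such that

$$\text{for all } r \text{ and } \varphi\in\mathcal C,\quad I(\varphi)\text{ contains no } r\text{-subdivision of }\mathsf{Star}_{\nu(r),b}\text{ or }\mathsf{Mill}_{\nu(r),b}. \tag{1}$$

A class of graphs is *nowhere dense* if for every $r$ there is a $t$ such that no member contains an $r$-subdivision of $K_t$ [14]. It is *effectively* nowhere dense if $t$ can be computed from $r$.

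*Example.* Krom formulas, $\mathrm{VO}_d$, and all classes with nowhere dense incidence graphs are tame. For a mixed example, take any graph on a set of variables, and replace each edge $uv$ by a $\mathrm{VO}_d$ formula that shares only $u$ and $v$ with the rest. If $n\ge d+2$, the $x_i$ of an obstruction must be vertices of the original graph. Two variables separate any clause from these vertices, which excludes $\mathsf{Star}_{n,3}$. In $\mathsf{Mill}_{n,3}$, the variable $z$ would be private to the edge formula of each ternary clause, and six disjoint paths would have to pass through its two shared variables. So this class is tame too.

### 2.2 Parameterized Complexity and Known Results

A problem is *fixed-parameter tractable* (FPT) if it can be solved in time $f(k)\|\varphi\|^c$, with $f$ computable and $c$ constant. In the *non-uniform* sense, $f$ is arbitrary and the algorithm may depend on $k$. Non-uniform fpt-reductions are understood likewise. We reduce from Multicolored Clique, which is W[1]-complete [6]: given a graph with vertex classes $V_1,\dots,V_p$ and parameter $p$, is there a clique with a vertex in every class?

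**Fact 1** (Menger; Perfect [15]). *Fix a vertex set $T$ in a graph or digraph. The maximum number $\rho(X)$ of disjoint paths from $X$ to $T$ equals the minimum size of a vertex set meeting all such paths, and $\rho$ is the rank function of a matroid.*

Reversing directions gives the following consequence. Consider disjoint paths from $X$ to $U$ that meet $U$ only in their last vertices. The possible sets of last vertices are the independent sets of a matroid.

**Fact 2** (Feldmann and Marx [5]). *Suppose that a digraph contains a path for each of $m$ given ordered pairs of vertices, and is arc-minimal with this property. Then its underlying graph has cutwidth, and hence treewidth, at most $7m$.*

**Fact 3** (Grohe, Kreutzer and Siebertz [8]). *On vertex-colored graphs $G$ from a nowhere dense class, a first-order sentence $\theta$ can be decided in time $f(|\theta|)\,|V(G)|^2$. For an effectively nowhere dense class, the algorithm is uniform and $f$ is computable.*

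The *implication graph* of a Krom formula has arcs $\bar l\to l'$ and $\bar l'\to l$ for each clause $\{l,l'\}$, where $l=l'$ is allowed. The last fact is the standard consequence of unit propagation.

**Fact 4.** *If adding unit clauses to a satisfiable Krom formula makes it unsatisfiable, then its implication graph has a path from $l$ to $\bar l'$ for two added literals $l,l'$, possibly equal. In particular, every unsatisfiable Krom formula has an unsatisfiable subset with at most two clauses of size at most one.*

## 3 Local Backbones of Almost-Krom Formulas

Both reductions use the same digraph. Given an instance of Multicolored Clique, form a $p\times p$ array of cells. Cell $(i,j)$ contains a *tile* for every $(u,v)\in V_i\times V_j$ such that $uv$ is an edge (if $i\ne j$) or $u=v$ (if $i=j$). Each tile is an arc on two new vertices.

A *horizontal* arc leads from the head of a tile in cell $(i,j)$ to the tail of each tile in cell $(i,j+1)$ with the same $u$. Further horizontal arcs lead from a source $s_i$ to all tails in cell $(i,1)$, and from all heads in cell $(i,p)$ to a sink $t_i$. *Vertical* arcs are defined in the same way along column $j$, using $v$, a source $s'_j$ and a sink $t'_j$. A *network* is a set of arcs that contains a path from each of the $2p$ sources to its own sink.

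**Lemma 1.** *There is a network with at most $3p^2+2p$ arcs if and only if there is a multicolored clique.*

*Proof.* No arc leads to an earlier row or column. So a path from $s_i$ to $t_i$ consists of $p+1$ horizontal arcs and one tile from each cell of row $i$, and similarly for columns. Every network thus has at least $2p(p+1)+p^2$ arcs.

If equality holds, the network has one tile per cell. The tiles of row $i$ then share a first coordinate $u_i$, and those of column $j$ share a second coordinate $v_j$. The diagonal gives $u_i=v_i$, and the other cells show that these vertices form a clique. Conversely, a clique selects one tile per cell and gives a network of this size. ∎

Regard the vertices as variables and each arc $u\to v$ as the clause $\{\neg u,v\}$. The formula $\varphi_{\rm star}$ consists of these clauses together with

$$\{x,s_1,\dots,s_p,s'_1,\dots,s'_p\},\qquad \{\neg s_i,\neg t_i\},\quad\{\neg s'_i,\neg t'_i\}\quad(1\le i\le p).$$

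The formula $\varphi_{\rm mill}$ has new variables $x,z,s_0,s'_0,t_{p+1},t'_{p+1}$. It consists of the arc clauses together with

$$\{\neg z,\neg t_{i+1},s_i\},\quad\{z,\neg t'_{i+1},s'_i\}\quad(0\le i\le p),$$

$$\{\neg x,t_{p+1}\},\quad\{\neg x,t'_{p+1}\},\quad\{\neg x,\neg s_0\},\quad\{\neg x,\neg s'_0\}.$$

We call the displayed clauses *control clauses*. Making only $x$ true satisfies $\varphi_{\rm star}$, and making everything false satisfies $\varphi_{\rm mill}$.

**Lemma 2.** *A subset of $\varphi_{\rm star}$ entails $x$ if and only if it contains all control clauses and a network. The same holds for $\varphi_{\rm mill}$ and $\neg x$.*

*Proof.* Sufficiency follows by propagating along the paths. For $\varphi_{\rm mill}$, use the rows if $z$ is true and the columns if $z$ is false.

Let $\chi\subseteq\varphi_{\rm star}$ entail $x$. It contains the long clause, since otherwise the all-false assignment satisfies it. For a source $s$ with sink $t$, make true exactly the variables reachable from $s$ along arcs of $\chi$. This leaves $x$ and all other sources false. The assignment must violate a clause of $\chi$, and the only candidate is $\{\neg s,\neg t\}$. So $\chi$ contains this clause and a path from $s$ to $t$.

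Let $\chi\subseteq\varphi_{\rm mill}$ entail $\neg x$, and make $z$ true. The remaining ternary clauses become arcs $t_{i+1}\to s_i$. Among the other variables, make true exactly those reachable from $x$ along implications of $\chi$. Since $s'_0$ is unreachable, $\chi$ must contain $\{\neg x,\neg s_0\}$ and a simple path from $x$ to $s_0$.

This path begins with $x,t_{p+1}$. Only the arcs $t_{i+1}\to s_i$ lower the row number, so it uses all of them. It cannot move from row $i$ to row $i+1$, because it would then use $t_{i+1}\to s_i$ twice. Hence it contains a path from $s_i$ to $t_i$ for every $1\le i\le p$. Making $z$ false gives the column paths and the remaining control clauses. ∎

To transfer these formulas to an arbitrary class, we need subdivisions with predictable lengths. Let $\mathcal C$ contain stars or windmills, and fix $b$ and the corresponding $r$. Color each pair among $x_{2b+1},\dots,x_n$ by the length of its connecting path. For large $n$, Ramsey's theorem gives a large monochromatic set. Prolong the paths from the non-binary clauses to the $x_i$ so that they end at distinct members of this set.

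The result is a $3r$-subdivision of a smaller obstruction in which every binary clause has become a chain of the same number $\mu$ of clauses. There are finitely many choices for $\mu$ and for the path lengths at the non-binary clauses. So one choice occurs for all $n$. We call it a *shape* for $b$.

**Theorem 2.** *If a subgraph-closed class $\mathcal C$ contains stars or windmills, then Local-Backbone$[\mathcal C]$ and Small-Unsatisfiable-Subset$[\mathcal C]$ are W[1]-hard under non-uniform fpt-reductions. The reductions are uniform if a shape can be computed from $b$.*

*Proof.* For suitable $n$, the graph $I(\varphi_{\rm star})$ is a subgraph of $\mathsf{Star}_{n,2p+1}$, and $I(\varphi_{\rm mill})$ is a subgraph of $\mathsf{Mill}_{n,2p+2}$. Choose the formula and the shape appropriate to $\mathcal C$.

To subdivide the edge for a literal $l$ of a clause, replace $l$ by a new variable $y_1$ and add implications $y_1\to\dots\to y_j\to l$ on new variables. Doing this according to the shape gives a satisfiable formula $\varphi\in\mathcal C$.

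Each original clause has become a group of clauses. After its new variables are existentially quantified, the whole group is equivalent to the original clause, and every proper subset is a tautology. Let $\omega$ be the total size of the groups of the control clauses, and put $k=\mu(3p^2+2p)+\omega$. This depends only on $p$.

By Lemmas 1 and 2, $x$ is a $k$-backbone of $\varphi$ exactly when a multicolored clique exists. For Small-Unsatisfiable-Subset, use $\varphi|_{\neg x}$ in the star case and $\varphi|_x$ in the windmill case. These reducts belong to $\mathcal C$. ∎

Without any subdivision, the proof gives the following.

**Corollary 1.** *Both problems are W[1]-hard for formulas with at most one clause of size greater than two. They are also W[1]-hard for formulas that become Krom when the occurrences of one variable are deleted.*

## 4 Non-Binary Clauses in Minimally Unsatisfiable Formulas

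Throughout this section, fix $b\ge3$, a formula $J$, and a set $T\subseteq\mathrm{Var}(J)$. A *$j$-star* is a subdivision of $K_{1,j}$ whose center is a clause and whose leaves are variables. A *$b$-configuration* is one of the following subgraphs of $I(J)$:

1. a $b$-star with all leaves in $T$;
2. $b$ disjoint 3-stars with all leaves in $T$;
3. $b$ 3-stars that share one leaf $z$, are otherwise disjoint, and have their other leaves in $T$.

Let $\rho$ be the rank function of Fact 1 for $P(J)$ and $T$. A clause $c$ is *big* if $\rho(\mathrm{Var}(c))\ge3$. A *flat* is a set of variables to which no variable can be added without raising the rank. The *border* $\partial B$ of a flat $B$ consists of its members that lie in $T$ or have a neighbor outside $B$. We have

$$|\partial B|=\rho(B). \tag{2}$$

Indeed, $\partial B$ meets every path from $B$ to $T$. Conversely, let $Z$ be a set of size $\rho(B)$ meeting all these paths. The variables all of whose paths to $T$ meet $Z$ form a superset of $B$ of the same rank, which therefore equals $B$. So a member of $B\setminus Z$ is outside $T$ and has all its neighbors in $B$. Thus $\partial B\subseteq Z$.

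We use the constants

$$s=b(b+2),\qquad a=48s^3,\qquad a'=a+2^{a(a+2)+1},\qquad q=2^{a'+5}.$$

The first lemma is purely graph-theoretic.

**Lemma 3.** *If there is no $b$-configuration, then there is a flat $A$ of rank at most $a$ such that $\rho(A\cup\mathrm{Var}(c))\le\rho(A)+1$ for every big clause $c$.*

*Proof.* Choose as many disjoint pairs of variables as possible such that their union is independent and the $i$-th pair lies in a big clause $c_i$. The clauses need not be distinct. Let $N$ be the number of pairs, and let $A$ be their closure. By maximality, no big clause raises the rank of $A$ by two. It remains to show that $N\ge24s^3$ would give a $b$-configuration.

*Step 1: adding third paths.* Take $2N$ disjoint paths $P_i,P'_i$ from the pairs to $T$, meeting $T$ only at their ends $t_i,t'_i$. Call the sets $V(P_i)\cup V(P'_i)$ *blocks*, and make each unused member of $T$ a singleton block. Initially no block is frozen.

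While some block $i\le N$ is not frozen, process it as follows. Let $U$ consist of $t_i$, $t'_i$ and all other blocks. Since $T\subseteq U$ and $c_i$ is big, there are three disjoint paths from $\mathrm{Var}(c_i)$ that meet $U$ only at their ends. By the consequence of Fact 1, we can choose them so that two end at $t_i$ and $t'_i$. The third ends at a variable $u_i$ of another block, the *target* of $i$. Replace block $i$ by the vertices of these three paths other than $u_i$. Then freeze block $i$ and its target.

Blocks remain disjoint, and frozen blocks never change. At least $N/2\ge12s^3$ indices are processed.

*Step 2: a configuration with copies of clauses.* For now, allow several copies of each clause. Give each index $i$ a private copy of $c_i$, and realize each edge of our paths by a private copy of a clause. Each block then spans a tree that meets $T$. Each processed index gives a 3-star $Y_i$ with leaves $t_i,t'_i,u_i$.

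Suppose some block is the target of at least $6s^2$ indices. It consists of at most three paths, and one of them, $Q$, contains $u_i$ for at least $2s^2$ indices. If $s$ of these $u_i$ coincide, we have an $s$-configuration of type 3. Otherwise choose $2s$ indices with distinct $u_i$, and pair them consecutively along $Q$. For a pair $i,j$, extend $Y_i$ along $Q$ to $u_j$, and then through $Y_j$ to $t_j$. This gives an $s$-configuration of type 2.

If there is no such block, each block belongs to at most $6s^2$ of the pairs formed by a processed block and its target. We can then greedily choose $s$ disjoint pairs. For each, extend $Y_i$ through the target to $T$. Again we obtain type 2.

*Step 3: identifying the copies.* Mark the leaves of the $s$-configuration other than $z$, delete $z$ if it exists, and identify the copies of each clause. In the resulting graph, variables have degree at most two and marked variables have degree one. In particular, any vertex of degree at least three is a clause.

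In type 3, suppose at least $b$ components each come from a single 3-star. With $z$ restored, each contains a minimal tree joining $z$ to its two marks. These trees form a $b$-configuration of type 3. If there are fewer than $b$ such components, discard them.

In both types, we may therefore assume that every component has at least three marks, and that there are at least $2(s-b)=b(2b+2)$ marks in total. Take a spanning forest and repeatedly delete unmarked leaves. A vertex of degree at least $b$ gives a configuration of type 1.

If there is no such vertex, root each tree at an unmarked vertex, and repeatedly cut off a lowest subtree with at least three marks. Each such subtree has at most $2b$ marks and contains a 3-star with marked leaves. Each tree yields at least one subtree, with at most two marks left over. We obtain at least $b$ disjoint 3-stars. ∎

We next bring in minimal unsatisfiability. Let $F\subseteq J$. A variable is *shared* by $X\subseteq F$ if it occurs both in $X$ and in $F\setminus X$. For a set $Z$ of variables, let $\delta_Z(X)$ count the shared variables outside $Z$. Checking one variable at a time gives

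$$\delta_Z(X\setminus Y)+\delta_Z(Y\setminus X)\le\delta_Z(X)+\delta_Z(Y).$$

So the intersection of two sets can be removed from one of them without increasing its value. Repeating this *shrinks* any cover of $F$ to a partition, with no increase of $\delta_Z$ on any member.

For a flat $B$, let $F[B]$ be the set of clauses of $F$ with all variables in $B$. Its shared variables lie in $\partial B$.

**Lemma 4.** *Suppose there is no $b$-configuration, and let $F\subseteq J$ be minimally unsatisfiable. Then one flat of rank at most $a'$ contains the variables of all big clauses of $F$.*

*Proof.* Take $A$ from Lemma 3. Let $A_1,A_2,\dots$ be the flats of rank $\rho(A)+1$ that contain $A$. Each variable outside $A$ lies in exactly one of them. Hence each member of $\partial A$ lies in $\partial A_j$ for all but at most one $j$.

Thus $\partial A\subseteq\partial A_j$ with at most $a$ exceptions. Let $Z$ be the union of $\partial A$ and the borders of the exceptions. By (2), $|Z|\le a(a+2)$, and each of $A,A_1,A_2,\dots$ has at most one border variable outside $Z$.

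Cover $F$ by sets of two kinds. The first kind comprises $F[A],F[A_1],F[A_2],\dots$, and the second comprises the sets $F[B]$ for flats $B$ of rank at most two. Shrink this cover to a partition with respect to $\delta_Z$. Parts of the first kind have $\delta_Z\le1$. Parts of the second kind have $\delta_Z\le2$ and contain no big clause.

Fix an assignment $\alpha$ to $Z$. For each part, consider the values of its shared variables outside $Z$ that, together with $\alpha$, extend to a model of the part. This relation has arity at most two, so a Krom formula expresses it. The union of these Krom formulas is unsatisfiable, because $F$ is. Parts of the first kind contribute only clauses of size at most one. By Fact 4, at most two of them, together with the parts of the second kind, exclude $\alpha$.

Since $F$ is minimal, it has at most $2^{|Z|+1}$ nonempty parts of the first kind. Each raises the rank of $A$ by at most one, and together they contain all big clauses of $F$. ∎

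**Lemma 5.** *Suppose there is no $b$-configuration. Let $F\subseteq J$ be minimally unsatisfiable, and let $W\subseteq\mathrm{Var}(F)$ satisfy $\rho(W)=|W|=4q+1$. Then there is a set $Y$ of at most $q$ variables such that every component of $P(F)-Y$ contains at most $2q$ members of $W$.*

*Proof.* We first construct a tree decomposition of $P(F)$ whose bags have rank at most $q$.

Cover $F$ by the sets $F[B]$, where $B$ is the flat of Lemma 4 or has rank at most two. Shrink with respect to $\delta_\emptyset$ and discard empty parts. We get parts $X_0,X_1,\dots$, with sets of shared variables $D_0,D_1,\dots$. Both $|D_i|$ and $\rho(\mathrm{Var}(X_i))$ are at most $a'$ for $i=0$, and at most two for $i\ge1$. If the part from Lemma 4 has become empty, any other part can serve as $X_0$.

For $i\ge1$, let $\psi_i$ be a Krom formula on $D_i$ that describes the assignments extending to models of $X_i$. Their union $\psi$ is satisfiable, because $F\setminus X_0$ is. After changing signs of variables, we may assume that the all-true assignment satisfies $\psi$. Every clause of $\psi$ is then a nonempty positive clause or an implication $u\to v$. Regard the implications as a digraph on $\bigcup_{i\ge0}D_i$.

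Let $\alpha$ be an assignment to $D_0$ that does not extend to a model of $\psi$. Make false exactly the variables that have a path to $\alpha^{-1}(0)$. This satisfies all implications, so it must conflict with $\alpha$ or with a positive clause. Hence one of the following holds:

- some member of $\alpha^{-1}(1)$ has a path to $\alpha^{-1}(0)$;
- every variable of some positive clause has a path to $\alpha^{-1}(0)$.

Fix one such witness for each such $\alpha$. In total, the witnesses require paths for at most $2^{a'+1}$ ordered pairs, and at most $2^{a'}$ positive clauses. Let $D$ be an arc-minimal spanning subdigraph with paths for all these pairs.

For each arc of $D$ and each required positive clause, select a part $X_i$ such that $\psi_i$ contains it. Together with $X_0$, the selected parts are unsatisfiable. Indeed, the restriction $\alpha$ of a model to $D_0$ could not extend to a model of $\psi$, as $F$ is unsatisfiable, and the model would contradict the witness for $\alpha$. By minimality, every part $X_i$ with $i\ge1$ is selected.

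By Fact 2, $D$ has a tree decomposition with bags of size at most $7\cdot2^{a'+1}+1$. Add to every bag the set $D_0$ and the sets $D_i$ of the parts selected for positive clauses. The bags now have size at most $q$, and every $D_i$ lies in some bag. Attach $\mathrm{Var}(X_i)$ to that bag as a leaf. This is the required decomposition of $P(F)$.

As in any tree decomposition, there is a bag whose removal leaves at most $|W|/2$ members of $W$ in each component. Let $B$ be its closure and put $Y=\partial B$. Then $|Y|\le q$ by (2). A component of $P(F)-Y$ either avoids $B$ or lies inside $B$. In the first case it contains at most $2q$ members of $W$. In the second it contains at most $\rho(B)\le q$, because $W$ is independent. ∎

## 5 Local Backbones in Tame Classes

Let $\mathcal C$ satisfy (1), take $q$ from Section 4, and put $w=4q+1$. This number depends only on $b$.

Let $(\varphi,k)$ be an instance of Small-Unsatisfiable-Subset$[\mathcal C]$. We may assume that $\varphi$ has no empty clause. By Tarsi's Lemma, we may also delete all clauses with at least $k$ literals.

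The algorithm tries, up to renaming, every minimally unsatisfiable formula $H$ with at most $k$ clauses. It searches for a *homomorphism* from $H$ to $\varphi$, that is, a substitution of variables for variables that turns each clause of $H$ into a clause of $\varphi$. It accepts if it finds one. This is sound, since the image is an unsatisfiable set of at most $k$ clauses.

**The table.** Order the variables of $H$ and of $\varphi$, and compare maps lexicographically. A *state* $(U,\beta)$ consists of a nonempty connected set $U$ in $P(H)$ whose neighborhood $N(U)$ has size at most $w$, and a map $\beta:N(U)\to\mathrm{Var}(\varphi)$. A *solution* of the state is a map on $U$ that, together with $\beta$, turns every clause meeting $U$ into a clause of $\varphi$.

We process the states by increasing $|U|$ and store at most one solution for each. Every map is checked before it is stored. Since $P(H)$ is connected, $U=\mathrm{Var}(H)$ gives a state, and its solutions are the homomorphisms.

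For the analysis, suppose the answer is yes. Let $H$ be a copy of an unsatisfiable subset with the fewest clauses and, subject to that, the fewest variables. Then every homomorphism from $H$ is injective. Let $h$ be the lexicographically first one, and let $F$ be its image, which is minimally unsatisfiable.

Call a state *correct* if $\beta$ agrees with $h$. The first solution of a correct state is $h|_U$, since an earlier one could be substituted into $h$. We maintain the following invariant.

> For each correct state, the table stores $h|_U$.

**Splittable states.** Call $U$ *splittable* if there is a nonempty $Y\subseteq U$ with $|Y|\le w$ such that each component of $P(H)[U\setminus Y]$ has at most $w$ neighbors in $P(H)$. In this case, try every map on $Y$, combine it with the stored solutions for the components, and store the first solution so obtained. For a correct state, $h|_U$ is among the candidates, so the invariant is preserved.

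**Unsplittable states.** Suppose $U$ is not splittable, and put $W=N(U)$. Then $|W|=w$, since otherwise any single variable would split $U$. Moreover,

$$\text{if } |Y|\le q, \text{ some component of } P(H)-Y \text{ contains more than } 2q \text{ members of } W. \tag{3}$$

To see this, let $Y'$ consist of $Y\cap U$ and an arbitrary member of $U$. Some component of $P(H)[U\setminus Y']$ has at least $w+1$ neighbors. At least $w-q$ of them lie in $W$, and so at least $w-2q=2q+1$ lie in $W\setminus Y$.

For such a state we prune the formula. Given $Z\subseteq\mathrm{Var}(\varphi)$ with $|Z|<w$, let $R(Z)$ consist of $Z$ and the images of all stored solutions of states $(U',\beta')$ such that $U'\subsetneq U$ and $\beta'$ takes its values in $Z$. Then

$$|R(Z)|\le g:=w+k2^kw^w.$$

A variable $v$ *survives* if, for every such $Z$, either $v\in R(Z)$ or $P(\varphi)-Z$ has a path of at most $k$ edges from $\beta(W)$ to $v$. Let $\varphi'$ consist of the clauses whose variables all survive. This pruned formula is used for the current state only.

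**Lemma 6.** *For a correct unsplittable state, all variables of $h(U\cup W)$ survive.*

*Proof.* Fix $Z$. A member of $h(W)$ lies in $Z$ or has a path of length zero.

Now let $u\in U$ with $h(u)\notin Z$. Put $Y=h^{-1}(Z)$, so that $|Y|<w$. Let $U'$ be the component of $P(H)[U\setminus Y]$ that contains $u$. If $U'$ has a neighbor in $W\setminus Y$, then $h$ supplies the required path. Otherwise $N(U')\subseteq Y$. Then $U'\ne U$, because $|N(U)|=w$. By the invariant, the table stores $h|_{U'}$ for a state whose map takes values in $Z$. Hence $h(u)\in R(Z)$. ∎

Define

$$L=2k^2(k+1)^w,\qquad t(r,k)=k+g+2L+\nu(L+r)+1.$$

**Lemma 7.** *For a correct unsplittable state and every $r$, the graph $I(\varphi')$ contains no $r$-subdivision of $K_{t(r,k)}$.*

*Proof.* Suppose it contains one, with set of branch vertices $K$. These vertices have degree at least $k$, so they are variables, and they all survive. Since $|K|>g$, for every $Z$ with $|Z|<w$ we can fix a path $Q_Z$ in $P(\varphi)-Z$, of at most $k$ edges, from $h(W)$ to $K$.

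Build a search tree with root $\emptyset$. A node $Z$ with $|Z|<w-1$ has a child $Z\cup\{v\}$ for every vertex $v$ of $Q_Z$. The tree has at most $(k+1)^w$ nodes. No set $Z^*$ of size less than $w$ meets the paths of all these nodes. Otherwise we could descend from the root, always adding a new member of $Z^*$, until we reached $Z^*$ itself, whose path avoids it.

Let $J$ consist of $F$ and one clause of $\varphi$ for each edge of these paths. Then $I(J)$ has at most $L$ vertices. Put $T=K\cap\mathrm{Var}(J)$. By Fact 1, $\rho(h(W))=w$. Since $h$ is an isomorphism from $H$ to $F$, statement (3) contradicts the conclusion of Lemma 5. So $I(J)$ contains a $b$-configuration.

Call a branch vertex *clean* if it is outside $I(J)$ and no path of the subdivided clique ending at it has an inner vertex in $I(J)$. Each vertex of $I(J)$ spoils at most two branch vertices. With $n=\nu(L+r)$, we can therefore choose distinct clean vertices $x_0,x_1,\dots,x_n$.

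Extend the leaves of the configuration along paths of the subdivided clique, as follows.

- In type 1, extend the leaves to $x_1,\dots,x_b$.
- In type 2, extend the leaves of the $i$-th star to $x_0,x_{2i-1},x_{2i}$.
- In type 3, extend the leaves of the $i$-th star other than $z$ to $x_{2i-1},x_{2i}$.

Add the paths among $x_1,\dots,x_n$. We obtain an $(L+r)$-subdivision of $\mathsf{Star}_{n,b}$ or $\mathsf{Mill}_{n,b}$ in $I(\varphi)$, contrary to (1). ∎

**Theorem 3.** *If $\mathcal C$ satisfies (1), then Small-Unsatisfiable-Subset$[\mathcal C]$ and Local-Backbone$[\mathcal C]$ can be solved non-uniformly in time $f(k)\|\varphi\|^c$, where $c$ depends only on $b$. If $\nu$ is computable, the algorithm is uniform and $f$ is computable.*

*Proof.* It remains to solve the unsplittable states. For every $k\ge1$, take all graphs that contain no $r$-subdivision of $K_{t(r,k)}$ for any $r$, and replace each edge by a path of $k+1$ edges. Let $\mathcal D$ be the class of all resulting graphs.

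In such a graph, an $r$-subdivision of $K_t$ with $t\ge4$ has its branch vertices among the original vertices. This forces $k<r$ and $t<t(r,k)$. So $\mathcal D$ is nowhere dense, and effectively so if $\nu$ is computable.

Subdivide $I(\varphi')$ in this way, and record the two sides and the signs of occurrences by vertex colors. For a correct state, the graph lies in $\mathcal D$ by Lemma 7. Mark the values of $\beta$, and any further prescribed values, by additional colors. A first-order sentence of length bounded in terms of $k$ then expresses that the state has a solution in $\varphi'$ with these values.

By fixing the variables of $U$ one at a time, we find the first such solution with at most $k|\mathrm{Var}(\varphi)|$ applications of Fact 3. For a correct state, it is $h|_U$ by Lemma 6. For other states the graph may lie outside $\mathcal D$, so we stop any call that exceeds the time bound of Fact 3 and store nothing. The invariant holds, and on a yes-instance the algorithm finds $h$.

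For each $H$ there are at most $2^k|\mathrm{Var}(\varphi)|^w$ states, and each takes time $f'(k)\|\varphi\|^{O(w)}$ for some function $f'$. This gives the stated bound.

For Local-Backbone, run the algorithm on $\varphi|_x$ and $\varphi|_{\neg x}$. Their incidence graphs are isomorphic to subgraphs of $I(\varphi)$, so they also satisfy (1). ∎

Theorem 1 follows from Theorems 2 and 3.

## 6 Iterative Local Backbones

In this section all input formulas are satisfiable, so each backbone has a unique value. A literal entailed by at most $k$ clauses keeps this property when other backbones are instantiated. Therefore every maximal sequence of instantiations of $k$-backbones assigns exactly the iterative $k$-backbones.

**Corollary 2.** *On satisfiable formulas, Iterative-Local-Backbone$[\mathcal C]$ is fixed-parameter tractable if $\mathcal C$ is tame, and W[1]-hard if $\mathcal C$ is subgraph-closed and contains windmills. Uniformity is as in Theorems 2 and 3. The problem is also W[1]-hard for formulas that become Krom when one variable is deleted.*

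*Proof.* Instantiation preserves (1), so polynomially many applications of Theorem 3 give the algorithm.

For hardness, it suffices to show that $x$ is the only backbone of $\varphi_{\rm mill}$ and of its subdivided versions. Then $x$ is an iterative $k$-backbone exactly when it is a $k$-backbone.

With $x$ false, making all other variables true and making them all false both satisfy $\varphi_{\rm mill}$. So no other original variable is a backbone, and each literal occurring in $\varphi_{\rm mill}$ is true in some model. To extend a model to the subdivided formula, choose a true literal in every clause, make the new variables on its chain true, and make those on the other chains of that clause false. Every clause has at least two literals, so every new variable takes both values. ∎

Stars alone do not make the iterative problem hard. The class in the next statement is subgraph-closed and contains stars.

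**Proposition 1.** *Iterative-Local-Backbone is fixed-parameter tractable for satisfiable formulas with at most one clause of size greater than two.*

*Proof.* The class is closed under instantiation, so it suffices to find some $k$-backbone, with its value, whenever one exists. For Krom formulas this takes polynomial time [2, 10]. We may thus assume that $\varphi=\psi\cup\{c\}$, where $\psi$ is Krom and has no $k$-backbone.

We claim that at most $k$ clauses entail a literal $l$ if and only if some set of at most $k-1$ arcs in the implication graph of $\psi$ contains paths from all literals of $c$ to $l$. Sufficiency is immediate.

Conversely, an entailing set has the form $\chi\cup\{c\}$, where $\chi\subseteq\psi$, $|\chi|\le k-1$, and $\chi$ has no backbone. For each $y\in c$, the formula $\chi\wedge y\wedge\bar l$ is unsatisfiable. No literal reaches its complement in the implication graph of $\chi$, so Fact 4 gives a path from $y$ to $l$. These paths cannot use both arcs of one clause, since two complementary literals would then reach $l$, and $\chi$ would entail $l$. Hence they use at most $k-1$ arcs.

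The condition fails if $|c|>k$. Otherwise it is a directed Steiner tree problem with at most $k$ terminals besides the root, which the Dreyfus–Wagner method solves in time $3^k\|\varphi\|^{O(1)}$ [3, 9]. ∎

## 7 Conclusions

Among subgraph-closed classes, the tractability of local backbones extends from Krom formulas, bounded occurrence and nowhere dense incidence graphs to all tame classes, non-uniformly in general. It extends no further unless all of W[1] is non-uniformly fixed-parameter tractable.

Three questions remain. (1) The exponent in Theorem 3 grows very quickly with $b$, and we have not tried to optimize it. (2) Proposition 1 shows that iteration can remove the hardness caused by stars. We have not classified the iterative problem on classes that contain stars but no windmills. (3) Our classes ignore the signs of literals. A classification of signed incidence graphs would also cover restrictions such as Horn formulas.
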